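\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[From white noise to a triharmonic field]{The top eigenvector of spiked Gaussian matrices with a block variance profile: from white noise to a triharmonic field}
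\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real symmetric $N\times N$ Gaussian matrix with a doubly stochastic block variance profile $S$ is perturbed by a rank-one spike of bounded strength $\theta\ge0$, in an independent isotropic Gaussian direction. We assume that the diagonal of $S$ is bounded below and that the hitting time of $S$ is at most $N^{1/3-\epsilon}$. We find the law of the top eigenvector, given its overlap with the spike, up to a vanishing error in total variation. The result is uniform below, at and above the Baik--Ben Arous--P\'ech\'e threshold. The block masses fluctuate as a Gaussian field with covariance proportional to $(1+wS)(1-wS)^{-3}$, where $w=\min(1,\theta^{-2})$. For block band matrices of side $L$ and width $W=o(L)$, this covers $W\ge L^{5/6+\epsilon}$ in dimension one and $W\ge L^{2/3+\epsilon}$ in dimension two. There, for $\theta\le1$, the rescaled mass field converges to the Gaussian field with covariance $(-\Delta)^{-3}$, and both exponents are optimal. The limit crosses over to white noise in the window $\theta-1\asymp(W/L)^2$.
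\end{abstract}

\keywords{variance profile, band matrix, BBP transition, eigenvector process, quantum unique ergodicity}
\subjclass[2020]{60B20, 60F17, 60G60}
\maketitle
\tableofcontents

\section{Introduction}

A low-rank signal in a large noise matrix shows up at the top of the spectrum only if it is strong enough. For Wigner noise with spectrum $[-2,2]$ and a spike $\theta ee^\top$ with $|e|=1$, the threshold is $\theta=1$. Above it the top eigenvalue is an outlier and its eigenvector has a macroscopic overlap with $e$. Below it the eigenvalue stays at the edge and the overlap vanishes. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP,Peche,CDF,BN}. Eigenvectors at the threshold are studied in \cite{BWZ}, and the transition for inhomogeneous noise in \cite{GHLZ,FM}.

A variance profile gives the index set a geometry, so one can also ask what the top eigenvector looks like as a function of position. Bhattacharya, Chakrabarty and Hazra \cite{BCH} treat it as a random element of a Sobolev space. For bounded profiles and deterministic spikes, with $\theta$ at least a large power of $\log N$ in our normalization, they prove a functional central limit theorem whose limit is a transformed white noise. In that regime the first-order term of a Neumann series carries the whole fluctuation. For bounded $\theta$ every term contributes, and for $\theta\le1$ there is no outlier to expand around.

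Below the threshold the signs of the coordinates $v(x)$ are pure noise, and the geometry has to be read from the mass $v(x)^2$. Gaussian fluctuations of the mass are known for Wigner matrices in the bulk \cite{CES} and at the edge \cite{BCLX}, and for generalized Wigner matrices on sub-macroscopic sets \cite{BL}. In these results the variance is that of a uniform random unit vector, so the profile leaves no trace. For band matrices of side $L$ and width $W$, the Tracy--Widom regime is $W\gg L^{5/6}$ in dimension one \cite{Sodin} and essentially $W\gg L^{2/3}$ in dimension two \cite{LZ1}. Liu and Zou \cite{LZ2} express this through mixing of the profile on the time scale $N^{1/3}$, and delocalization up to the edge is studied in \cite{YY}. For bulk eigenvectors see \cite{YauYin,ER,GR}, the non-Hermitian results of \cite{Han}, and the physics review \cite{Mirlin}. We know of no earlier limit theorem for the mass fluctuations of an edge eigenvector of a band matrix, even without a spike.

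This paper gives such a theorem for
\[
A=H+\theta ee^\top .
\]
Here $H$ is Gaussian with a doubly stochastic block profile $S$ whose diagonal is bounded below, $e$ is an independent isotropic Gaussian vector, and $\theta\ge0$ is bounded. The geometry enters through one condition: the hitting time of the Markov chain $S$ is at most $N^{1/3-\epsilon}$.

\subsection*{Main contributions}
Under these assumptions we prove the following, with $w=\min(1,\theta^{-2})$.
\begin{itemize}
\item \emph{The law of the eigenvector (Theorem \ref{thm:TV}).} The mass profile solves a discrete Schr\"odinger equation whose potential is, in total variation, an explicit Gaussian field. The estimate is uniform in $\theta$, including $\theta=0$ and the critical window.
\item \emph{Fluctuations of the mass (Theorems \ref{thm:mass} and \ref{thm:step}).} The mass field is asymptotically Gaussian with covariance proportional to $(1+wS)(1-wS)^{-3}$. It is asymptotically independent of the eigenvalue and the overlap.
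\item \emph{Scaling limits for band matrices (Theorem \ref{thm:band}).} In dimensions one and two, down to the Tracy--Widom thresholds up to a factor $L^\epsilon$, the limit for $\theta\le1$ is the triharmonic field. It is three derivatives smoother than white noise. The passage to white noise takes place at $\theta-1\asymp(W/L)^2$, far outside the BBP window $N^{-1/3}$.
\end{itemize}

The proof computes the density of the eigenvector directly. The formula is of Kac--Rice type, an approach used for eigenpairs of the Rosenzweig--Porter model in \cite{FSS}. The density is an explicit factor times the conditional expectation of a determinant. The key step is that, once one direction per block is split off, the resulting Schur complement is close to the \emph{square} of the Schr\"odinger operator above. The error is controlled by the hitting time multiplied by $N^{-1/3}$. The BBP transition affects only one scalar factor of the determinant, and log-concavity shows that this factor hardly depends on the mass profile.

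\medskip\noindent\textbf{Outline.} Section \ref{sec:setup} states the results and Section \ref{sec:prelim} collects estimates for $H$. Section \ref{sec:density} derives the density of the eigenvector, and Section \ref{sec:apriori} finds a set that carries most of it. Section \ref{sec:det} evaluates the determinant on that set. The theorems are proved in Sections \ref{sec:proof} and \ref{sec:process}. Two technical lemmas are proved in Appendix \ref{app}.

\section{The Setup and the Main Results}\label{sec:setup}

\noindent\textbf{Setup and Assumptions.} Split $\{1,\dots,N\}$ into $M\ge2$ consecutive blocks $I_1,\dots,I_M$ of size $n=N/M$. Let $S=(s_{ab})$ be a symmetric, irreducible, stochastic $M\times M$ matrix. Let $H$ be real symmetric, with independent centered Gaussian entries on and above the diagonal and
\[
\E H(x,x')^2=(1+\delta_{xx'})\,s_{ab}/n,\qquad x\in I_a,\ x'\in I_b .
\]
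Let $e\sim\mathcal N(0,N^{-1}I)$ be independent of $H$, and put $A=H+\theta ee^\top$. All of $M$, $S$ and $\theta$ may depend on $N$.

Let $\one\in\R^M$ be the all-ones vector. Let $\cG$ be the inverse of $1-S$ on $\one^\perp$, extended by $\cG\one=0$, and set
\[
\cT=M\max_a\cG_{aa}.
\]
This is the largest mean hitting time of a state for the chain $S$ started from the uniform distribution. Fix $s_0>0$, $\epsilon\in(0,1/3)$ and $\theta_0\ge1$.

\begin{assumption}[\textbf{Diagonal blocks}]\label{A1} $s_{aa}\ge s_0$ for every $a$.\end{assumption}
\begin{assumption}[\textbf{Hitting time}]\label{A2} $\cT\le N^{1/3-\epsilon}$.\end{assumption}
\begin{assumption}[\textbf{Strength of the spike}]\label{A3} $0\le\theta\le\theta_0$.\end{assumption}

\noindent\textbf{Notation.} The projection on $\R^{I_a}$ is $P_a$. For $x\in\R^N$ and an $N\times N$ matrix $X$ we write
\[
x_a=P_ax,\qquad X_{ab}=P_aXP_b,\qquad \ip X_a=n^{-1}\Tr X_{aa},\qquad \|X\|_*=\max_{a,b}\|X_{ab}\|_{\HS}.
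\]
Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Products and quotients of vectors in $\R^M$ are coordinatewise, a bar denotes the average of the coordinates, and $\Pi=\one\one^\top/M$. Constants $c,C$ may depend on $s_0,\epsilon,\theta_0$, and $N$ is always large in terms of these. An event holds \emph{with high probability} (w.h.p.) if, for each $D$, it fails with probability at most $N^{-D}$ for large $N$.

\subsection{Main Results}
Let $\lambda=\lambda_1(A)$, which is almost surely simple, and let $v$ be its unit eigenvector with $\ip{e,v}\ge0$. Define
\[
w=\min(1,\theta^{-2}),\qquad \sigma=\theta\ip{e,v},\qquad q_a=M|v_a|^2 .
\]
The \emph{mass profile} $q$ has $\bar q=1$. Almost surely all $q_a$ are positive. Indeed, otherwise the top eigenvector of the restriction of $A$ to some proper set of blocks would be annihilated by an adjacent block row, which is conditionally Gaussian and nondegenerate. The law of $(H,e)$ is invariant under orthogonal maps of each block. Hence the directions $\omega_a=v_a/|v_a|$ are uniform, and independent of each other and of $(\lambda,\ip{e,v},q)$. It remains to describe $q$, which we do through the \emph{potential}
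\begin{equation}\label{eq:y}
y=\frac{Sq+\sigma^2}{q},\qquad \eta=y-\bar y\in\one^\perp .
\end{equation}
Thus $(\diag y-S)q=\sigma^2\one$. The pair $(\sigma,\eta)$ determines $q$. For $\sigma>0$ this is Lemma \ref{lem:coord}, and for $\sigma=0$ the vector $q$ is the ground state of $1-S+\diag\eta$.

\begin{theorem}[\textbf{Law of the top eigenvector}]\label{thm:TV}
Under Assumptions \ref{A1}--\ref{A3} there is $c>0$ such that the following holds for large $N$. Let $\widetilde\eta$ be a centered Gaussian vector in $\one^\perp$, independent of $(H,e)$, with covariance
\[
\frac{2}{nw^2}\,\frac{1+wS}{1-wS}.
\]
Then the laws of $(\lambda,\ip{e,v},\eta)$ and $(\lambda,\ip{e,v},\widetilde\eta)$ are within $N^{-c}$ in total variation.
\end{theorem}

For $\theta=0$ this gives the law of the whole vector $v$. It has uniform directions in the blocks, and its mass profile is the ground state in the potential $\widetilde\eta$. In that case the covariance of $\widetilde\eta$ is $\frac2n(2\cG-1)$ on $\one^\perp$, a variant of the discrete Gaussian free field. Linearizing \eqref{eq:y} gives the next result.

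\begin{theorem}[\textbf{Gaussian fluctuation of the mass}]\label{thm:mass}
Under Assumptions \ref{A1}--\ref{A3}, one can couple $(H,e)$ with a centered Gaussian vector $\Phi\in\one^\perp$, independent of $(\lambda,\ip{e,v})$ and with covariance
\begin{equation}\label{eq:cov}
\frac2n\,\frac{1+wS}{(1-wS)^3},
\end{equation}
so that, with probability at least $1-N^{-c}$, the remainder $r=q-\one-\Phi$ satisfies
\begin{equation}\label{eq:rem}
\|r\|_p+\cT\|(1-wS)r\|_p\le N^{-c}\|\Phi\|_p\qquad\text{for all }1\le p\le\infty .
\end{equation}
\end{theorem}

For a fixed step profile we obtain a functional limit theorem in the topology used in \cite{BCH}. Let $\mathcal S$ be the integral operator on $L^2[0,1]$ with kernel $Ms_{\lceil Mt\rceil\lceil Mt'\rceil}$.

\begin{theorem}[\textbf{Functional CLT for a fixed profile}]\label{thm:step}
Let $M$ and $S$ be fixed, with all $s_{aa}>0$. Let $\theta$ converge in $[0,\infty)$, and let $w$ denote the limit of $\min(1,\theta^{-2})$. Then the function $t\mapsto\sqrt N\,(Nv(\lceil Nt\rceil)^2-1)$ converges in law in $H^{-s}[0,1]$ for every $s>1/2$. The limit is a centered Gaussian field whose variance on $g$ is
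\[
2\,\big\langle g_0,(1+w\mathcal S)(1-w\mathcal S)^{-3}g_0\big\rangle_{L^2},\qquad g_0=g-\textstyle\int_0^1 g .
\]
\end{theorem}

We now turn to band matrices. Index the blocks by the discrete torus $\mathbb Z_{L/W}^d$, take $n=W^d$ and $N=L^d$, and let $s_{ab}=1/(2d+1)$ if $a$ and $b$ are equal or adjacent. Let $X_N$ be the trigonometric polynomial on $\mathbb T^d=(\R/\mathbb Z)^d$, with frequencies in $(-\frac L{2W},\frac L{2W}]^d$, that takes the value $q_a-1$ at $aW/L$. Put
\[
\varkappa=\frac1{2d+1}\Big(\frac WL\Big)^2,
\]
and let $\Xi$ be white noise on $\mathbb T^d$ with the constant mode removed.

\begin{theorem}[\textbf{Scaling limits for band matrices}]\label{thm:band}
Let $L/W\to\infty$ and $0\le\theta\le\theta_0$. Suppose that $W\ge L^{5/6+\epsilon}$ if $d=1$, and that $W\ge L^{2/3+\epsilon}$ if $d\ge2$.
\begin{itemize}
\item[(a)] Let $d\le5$ and $(1-w)/\varkappa\to\mathfrak m\in[0,\infty)$. Then, for $0\le s\le2$ with $s<3-d/2$,
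\[
\tfrac12\sqrt{N\varkappa^3}\;X_N\ \Rightarrow\ (\mathfrak m-\Delta)^{-3/2}\,\Xi\qquad\text{in }H^s(\mathbb T^d).
\]
In particular, for $\theta\le1$ the limit has covariance $(-\Delta)^{-3}$.
\item[(b)] Let $(1-w)/\varkappa\to\infty$. Then, for $s>d/2$,
\[
\Big(\frac{N(1-w)^3}{2(1+w)}\Big)^{1/2}X_N\ \Rightarrow\ \Xi\qquad\text{in }H^{-s}(\mathbb T^d).
\]
\end{itemize}
\end{theorem}

\begin{remark}[Optimality]
We have $N\varkappa^3\asymp W^6L^{d-6}$, and the Fourier coefficients of $X_N$ are bounded by $1$. So (a) fails if $W=o(L^{1-d/6})$, and the exponents $5/6$ for $d=1$ and $2/3$ for $d=2$ cannot be lowered. In these two dimensions (a) also gives convergence in the uniform norm, by Sobolev embedding. We do not claim optimality for $d\ge3$.
\end{remark}

\begin{remark}[Scope]
For the GOE, $S=\Pi$ and \eqref{eq:cov} equals $2/n$, as it must for a uniform unit vector. The proof uses Gaussian entries, the block structure and the Gaussian direction $e$. The results therefore complement those of \cite{BCH}, which allow general entries and deterministic spikes when $\theta\to\infty$.
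\end{remark}

\section{Preliminary Estimates}\label{sec:prelim}

Assumptions \ref{A1}--\ref{A3} are in force from now on. Let $\delta$ be a sufficiently small absolute multiple of $\epsilon$, and set
\[
\rho=N^{-1/3},\qquad \ell=N^{1/3-\delta},\qquad \Lambda=N^{-2\delta}/\ell,\qquad \xi=\sqrt M\,e .
\]
We write $X\lesssim Y$ if $|X|\le N^{C\delta}Y$ for large $N$. A constant $C$ in such an exponent is always absolute, so $N^{C\delta}\le N^{\epsilon/100}$ by the choice of $\delta$.

Since $(M-1)/2\le\Tr\cG\le\cT$, we have
\[
1-S\ge1/\cT\ \text{ on }\one^\perp,\qquad \cT\rho\le N^{-\epsilon},\qquad M\rho\le CN^{-\epsilon},\qquad 1/n\le\rho^2 .
\]
For $t\ge1$ the inverse of $t-S$ on $\one^\perp$ lies between $0$ and $\cG$, so its entries are at most $\cT/M$ in modulus. Hence
\begin{equation}\label{eq:S1}
\|(t-S)^{-1}x\|_p\le\cT\|x\|_p\qquad(x\in\one^\perp,\ t\ge1,\ 1\le p\le\infty).
\end{equation}
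Likewise $(1-tS)^{-1}\le(1-t)^{-1}\Pi+2\cG$ for $0\le t<1$, and so
\begin{equation}\label{eq:S2}
0\le\big((1-tS)^{-1}\big)_{ab}\le C\ell/M\qquad(0\le t\le1-c/\ell).
\end{equation}

Clearly $\|XP_bY\|_*\le\|X\|_*\|Y\|_*$. If $X\ge0$ then $\|X_{ab}\|_\HS^2\le\|X_{aa}\|_\HS\|X_{bb}\|_\HS$, so $0\le X\le Y$ implies $\|X\|_*\le\|Y\|_*$. Let $\widetilde H$ be an independent copy of $H$, and let $\widetilde\E$ average over such copies. For symmetric $X$,
\begin{equation}\label{eq:wick}
\widetilde\E\,\widetilde HX\widetilde H=\sum_a(S\ip X)_aP_a+\frac1n\sum_{a,b}s_{ab}X_{ab},
\end{equation}
and the last term has operator norm at most $\|X\|_*/n$.

We use three classical results, all with dimension-free constants.

\begin{fact}\label{fact}
Let $\mathsf g$ be a standard Gaussian vector.
\begin{itemize}
\item[(i)] (Meyer's inequality, \cite[Section 1.5]{Nualart}.) For a Lipschitz vector field $\mathsf V$ and $1<p<\infty$, the $L^p$ norm of $\ip{\mathsf g,\mathsf V}-\operatorname{div}\mathsf V$ is at most $C_p$ times that of $|\mathsf V|+\|\nabla\mathsf V\|_\HS$.
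\item[(ii)] (\cite[Chapters 5 and 6]{Janson}.) A polynomial $P(\mathsf g)$ of degree at most $k$ satisfies $\|P\|_2\le C_k\|P\|_1$ and $\PP(|P|>t\|P\|_2)\le\exp(-c_kt^{2/k})$ for $t\ge2$.
\item[(iii)] (\cite{Prekopa}.) If $F\ge0$ is jointly log-concave, then $s\mapsto\E F(s,\mathsf g)$ is log-concave.
\end{itemize}
\end{fact}

The next two lemmas are proved in Appendix \ref{app}. We write $\partial_X$ for the derivative in $H$ in the direction $X$.

\begin{lemma}[\textbf{Integration by parts}]\label{lem:ibp}
Let $V=\chi U$ be a function of $(H,e)$, with $U$ symmetric and $0\le\chi\le1$. Suppose that $\chi$ and $V$ are bounded and Lipschitz in $H$, with constants at most a fixed power of $N$. Let $\psi\ge n^{-1/2}$ and $b\ge1$ be deterministic. Suppose that w.h.p.\ on $\{\chi>0\}$ we have $\partial_XU=\sum_{i\le2}Y_iXY_i'$ with $Y_i,Y_i'$ symmetric, $\partial_X\chi=\Tr YX$, and
\[
\|U\|_*\le Cb,\qquad \|Y_i\|_*\|Y_i'\|_*\le Cn\psi b,\qquad\|Y\|_*\le Cn\psi .
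\]
Then w.h.p.\ on $\{\chi=1\}$, for all $a$,
\[
\Tr(P_aHU)=n\sum_i(S\ip{Y_i})_a\ip{Y_i'}_a+O(N^{\delta/2}\psi b).
\]
\end{lemma}

For $z>2$ let $G(z)=(z-H)^{-1}$, and let $m(z)\in(0,1)$ solve $m+1/m=z$. Thus $1-m(z)\sim\sqrt{z-2}$ as $z\downarrow2$.

\begin{lemma}[\textbf{The resolvent near the edge}]\label{lem:local}
W.h.p.\ $2-12\ell^{-2}\le\lambda_1(H)<2+\ell^{-2}$, and the following hold for all $a$ and all $z\in[2+2\ell^{-2},\theta_0+5]$, with $G=G(z)$ and $m=m(z)$.
\begin{itemize}
\item[(a)] $|\ip G_a-m|\le\Lambda$ and $\|G\|_*\le N^{-\delta}n/\ell$.
\item[(b)] $|\ip{e,Ge}-m|\le CN^{-\delta}/\ell$ and $c\le(1-m)\ip{e,G^2e}\le C$.
\item[(c)] $|P_aG\xi|^2+|GP_a\xi|^2\le N^\delta/(1-m)$ and $|\ip{\xi,P_aG\xi}-m|\le\Lambda+N^\delta(n(1-m))^{-1/2}$.
\end{itemize}
\end{lemma}

\section{An Exact Representation for the Eigenvector}\label{sec:density}

Until Section \ref{sec:proof} we assume $\theta>0$. Put $u=\sqrt M\,v$, so that $|u_a|^2=q_a$, and $K=\lambda-H$. Almost surely
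\begin{equation}\label{eq:basic}
K>0,\qquad Ku=\sigma\xi,\qquad\theta^{-1}=\ip{e,K^{-1}e},\qquad\sigma^{-2}=\ip{e,K^{-2}e}.
\end{equation}

For \emph{deterministic} $(\lambda,\sigma,u)$, consider the Gaussian vector $(Hu+\sigma\xi,\ip{\xi,u}/M)$. Let $p(\lambda,\sigma,u)$ be its density at the point $(\lambda u,\sigma/\theta)$. Let $\PP_0$ be the Gaussian law of $(H,\xi)$ conditioned on this value, and $\E_0$ its expectation.

\begin{lemma}[\textbf{Change of variables}]\label{lem:KR}
For almost every $\theta>0$, the law of $(\lambda,\sigma,u,H)$ is proportional to
\[
\sigma^{-2}\,p(\lambda,\sigma,u)\,\det K\;1_{\{K>0\}}\;\PP_0(dH)\,d\lambda\,d\s\!\sigma\,du ,
\]
where $du$ is surface measure on $\{|u|^2=M\}$.
\end{lemma}

\begin{proof}
Give $\vartheta=1/\theta$ Lebesgue measure on $(0,\infty)$. For fixed $(H,e)$, by \eqref{eq:basic}, the map $\vartheta\mapsto\lambda$ is a bijection onto $(\lambda_1(H),\infty)$ with $|d\vartheta|=\sigma^{-2}d\lambda$. For fixed $(H,\lambda)$, substituting $\xi=Ku/\sigma$ gives $d\xi\propto\det K\,\sigma^{-N-1}d\sigma\,du$. Up to a constant, $\sigma^{-N}\exp(-n|Ku|^2/2\sigma^2)\,\PP(dH)$ is the density of $Hu+\sigma\xi$ at $\lambda u$ times the corresponding conditional law of $H$. Disintegrate that law along $\ip{\xi,u}/M=\sigma\vartheta$, whose differential is $\sigma\,d\vartheta$.
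\end{proof}

We fix such a $\theta$. Let $\mathcal Y$ be the orthogonal complement of $u_1,\dots,u_M$, and let $H'$ be the compression of $H$ to $\mathcal Y$. Choose an orthonormal basis in each block of $\mathcal Y$, as a measurable function of $\omega_a$. Then $H'$ is a matrix with blocks of size $n-1$. Put $G'=(\lambda-H')^{-1}$, extended by zero to $\R^N$ when needed.

For $F\in\R^M$ write $f=F/q$ and $fu=\sum_af_au_a$, and let $b(f)$ be the projection of $H(fu)$ on $\mathcal Y$. The Schur complement of $\lambda-H'$ in $K$ is the quadratic form
\begin{equation}\label{eq:Schur}
\cL(F,F)=\ip{fu,Kfu}-\ip{b(f),G'b(f)} .
\end{equation}
The vectors $u_a/q_a$ have Gram determinant $\prod_a q_a^{-1}$, so $\det K=\det(\lambda-H')\det\cL\prod_aq_a$. Also $K>0$ if and only if $H'<\lambda$ and $\cL>0$. Define
\[
y_*=1+\sigma^2,\qquad\mu_*=\tfrac12(\lambda-\sigma^2/\theta),\qquad J=\diag y-S,\qquad\Sigma=\diag y+S-\sigma^2\Pi .
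\]

\begin{lemma}[\textbf{Density of the mass profile}]\label{lem:dens}
Given $(\lambda,\sigma,H')$, the density of $q$ on $\{q>0,\ \bar q=1\}$ is proportional to
\begin{equation}\label{eq:dens}
\prod_ay_a^{-(n-1)/2}\,(\det\Sigma)^{-1/2}\exp\big(-2n\mu_*^2\ip{\one,\Sigma^{-1}\one}\big)\,Z,\qquad Z=\E_0\big[\det\cL\;1_{\{\cL>0\}}\,\big|\,H'\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $h_{ab}=\ip{u_a,Hu_b}$ and $\alpha_a=\ip{\xi,u_a}$. Before conditioning, these variables are independent up to symmetry, with variances $(1+\delta_{ab})s_{ab}q_aq_b/n$ and $q_a/n$. The following three families are independent, and remain so under $\PP_0$: the matrix $H'$; the variables $(h,\alpha)$; and the projections of $\xi$ and the $Hu_b$ on $\mathcal Y$. The law of $H'$ under $\PP_0$ does not depend on $(\lambda,\sigma,u)$.

The projection of $Hu+\sigma\xi$ on $\mathcal Y$ has independent coordinates, of variance $y_aq_a/n$ in block $a$. Its density at $0$ is proportional to $\prod_a(y_aq_a)^{-(n-1)/2}$. The coordinate of $Hu+\sigma\xi$ along $\omega_a$ is $\sqrt{q_a}\,t_a$, where $t_a=(\sum_bh_{ab}+\sigma\alpha_a)/q_a$. The vector $t$ has covariance $(\diag y+S)/n$, while $\operatorname{Var}\bar\alpha=1/N$ and $\operatorname{Cov}(t_a,\bar\alpha)=\sigma/N$. So, given $\bar\alpha=\sigma/\theta$, it has mean $(\sigma^2/\theta)\one$ and covariance $\Sigma/n$. We evaluate its density at $\lambda\one$.

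Finally $du\propto\prod_aq_a^{n/2-1}dq\,d\omega$. The total power of $q_a$ is $(\frac n2-1)-\frac{n-1}2-\frac12+1=0$, which gives \eqref{eq:dens}.
\end{proof}

A direct computation from \eqref{eq:y} gives $Jq=\sigma^2\one$ and
\begin{equation}\label{eq:ground}
\cJ(F):=\ip{F,JF}=\sigma^2\sum_aq_af_a^2+\frac12\sum_{a,b}s_{ab}q_aq_b(f_a-f_b)^2 .
\end{equation}
In particular $J>0$. A subscript $\perp$ will denote the compression of a form to $\one^\perp$.

\begin{lemma}[\textbf{The potential as a coordinate}]\label{lem:coord}
For fixed $\sigma>0$, the map $q\mapsto\eta$ is a diffeomorphism onto $\one^\perp$, and its Jacobian is $\overline{q^2}\,\det J_\perp/\prod_aq_a$. For every positive $D\in\R^M$,
\begin{equation}\label{eq:gram}
\det\,(J\diag(D)J)_\perp=(\det J_\perp)^2\;\overline{q^2/D}\;\prod_aD_a .
\end{equation}
\end{lemma}

\begin{proof}
Given $\eta$, we must have $q=\sigma^2(t+\diag\eta-S)^{-1}\one$ for some $t>\lambda_1(S-\diag\eta)$. By the Perron--Frobenius theorem this vector is positive, and its mean decreases strictly from $\infty$ to $0$ as $t$ increases. So the map is a bijection.

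Its derivative is $-(1-\Pi)\diag(q)^{-1}J$ on $\one^\perp$. Let the columns of $U$ be an orthonormal basis of $\one^\perp$, and put $Q=(1-\one q^\top/M)U$. Since $J$ maps $\one^\perp$ into $q^\perp$, we have $JU=QJ_\perp$. Moreover
\[
|\det[Q,x]|=|\ip{q,x}|/\sqrt M\qquad(x\in\R^M),
\]
because both sides vanish on $q^\perp$ and they agree at $x=\one$. Taking $x=q/\sqrt M$ gives
\[
|\det U^\top\diag(q)^{-1}Q|=|\det[\diag(q)^{-1}Q,\one/\sqrt M]|=\overline{q^2}/\textstyle\prod_aq_a ,
\]
and hence the Jacobian. The vector $x=q/D$ is orthogonal to the columns of $Q$ for the form $\diag D$. Computing the Gram determinant of $[Q,x]$ for this form gives \eqref{eq:gram}.
\end{proof}

\section{Technical Estimates for the Top Eigenvector}\label{sec:apriori}

We next show that $\eta$ is at most of order roughly $\rho$, and that $G'$ is well behaved. In this section
\[
\nu=\sigma^2+\rho,\qquad z=\max(\lambda,2+2\ell^{-2}),\qquad z_+=z+\ell^{-2},\qquad m=m(z),\qquad G_A=(z_+-A)^{-1}.
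\]
W.h.p.\ Lemma \ref{lem:local} applies at both $z$ and $z_+$, and $0\le z-\lambda\le14\ell^{-2}$.

\begin{lemma}\label{lem:loc}
W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] $|m-\sqrt w|\le C/\ell$, $\ \sigma^2\le C(1-m)$, and $\sigma^2(\theta^{-1}-m)\lesssim\nu\rho$.
\item[(b)] $\max_a|\ip{G_A}_a-m|\le C/\ell$ and $\|G_A\|_*\le n/\ell$.
\item[(c)] $\theta^{-1}-y_*^{-1}N^{-1}\Tr(z_+-H')^{-1}\ge c\nu/\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:basic}, $\theta^{-1}\ge\ip{e,G(z)e}=m+o(1/\ell)$ and $\sigma^{-2}\ge\ip{e,G(z)^2e}$, with equalities if $z=\lambda$. If $z>\lambda$ then $1-m\le C/\ell$. This proves the first two claims. The third follows from
\[
\sigma^2\big(\theta^{-1}-\ip{e,G(z)e}\big)=(z-\lambda)\,\sigma^2\ip{e,K^{-1}G(z)e}\in[0,z-\lambda].
\]

(b) The matrix $G_A-G(z_+)$ is nonnegative, has norm at most $\ell^2$, and has range spanned by $G(z_+)\xi$. By Lemma \ref{lem:local}(b) and (c), each block carries at most a fraction $CN^\delta/M$ of the mass of this vector. So its block traces and its norm $\|\cdot\|_*$ are at most $CN^\delta\ell^2/M=Cn\Lambda$. Now use Lemma \ref{lem:local}(a) and $m-m(z_+)\le C/\ell$.

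(c) The inverse of a compression of a positive matrix is dominated by the inverse of that matrix. Thus $(z_+-H')^{-1}\le G(z_+)$, and the left side of (c) is at least $m-m(z_+)+c\sigma^2-o(1/\ell)$. If $z>\lambda$ then $m-m(z_+)\ge c/\ell$. If $z=\lambda$ then $\sigma^2\ge c(1-m)\ge c/\ell$. In both cases we get the lower bound $c\nu$. For $\theta\le1/2$ the left side is also at least $1/(3\theta)$.
\end{proof}

Let $\gamma=\lambda_1(A)-\lambda_2(A)$ and $\beta=N^{2/3+14\delta}$.

\begin{lemma}[\textbf{The top gap}]\label{lem:gap}
$\PP(\gamma\le2/\beta)\le CN^{-\delta}$.
\end{lemma}

\begin{proof}
If $\theta\ge1+3/\ell$, then w.h.p.\ $\theta\ip{e,G(2+2\ell^{-2})e}>1$, so $\lambda>2+2\ell^{-2}$. Since $\lambda_2(A)\le\lambda_1(H)$, we get $\gamma\ge\ell^{-2}$.

Now let $\theta<1+3/\ell$, so that $m\ge1-C/\ell$ w.h.p. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $A$. Put $p_i=e^{\beta\lambda_i}/\Tr e^{\beta A}$ and $x_{ij}=\ip{\phi_i,\widetilde H\phi_j}$. Gaussian integration by parts, applied to the gradient of $\beta^{-1}\log\Tr e^{\beta A}$, gives
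\begin{equation}\label{eq:soft}
\E\sum_ip_i\ip{\phi_i,H\phi_i}=\E\Big[\sum_{i\ne j}\frac{p_i-p_j}{\lambda_i-\lambda_j}\,\widetilde\E x_{ij}^2+\beta\sum_{i<j}p_ip_j\,\widetilde\E(x_{ii}-x_{jj})^2\Big].
\end{equation}
The left side is at most $\E\lambda_1(H)\le2+2\ell^{-2}$. The bracket is nonnegative, and we bound it from below on the event of Lemma \ref{lem:loc}.

Since $\beta(z_+-\lambda_1)\ge2$, we have $p_j/p_i\le(z_+-\lambda_i)^2/(z_+-\lambda_j)^2$ for $i<j$. This rearranges to
\begin{equation}\label{eq:pair}
\frac{p_i-p_j}{\lambda_i-\lambda_j}\ge\frac{p_i}{z_+-\lambda_j}+\frac{p_j}{z_+-\lambda_i}.
\end{equation}
It also gives $1/p_1\le(z_+-\lambda_1)^2\Tr G_A^2\le CN^2\ell^{-6}=CN^{6\delta}$. The right sides of \eqref{eq:pair} contribute
\[
2\sum_ip_i\Big(\widetilde\E\ip{\phi_i,\widetilde HG_A\widetilde H\phi_i}-\frac{\widetilde\E x_{ii}^2}{z_+-\lambda_i}\Big)\ge2-C/\ell
\]
to the bracket. Here we used \eqref{eq:wick}, Lemma \ref{lem:loc}(b), and $\widetilde\E x_{ii}^2\le\frac2n\max_a|P_a\phi_i|^2\le\frac2n(z_+-\lambda_i)\|G_A\|_*$.

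If $\gamma\le2/\beta$, then $p_2\ge e^{-2}p_1$, and for the pair $(1,2)$ the left side of \eqref{eq:pair} exceeds the right side by at least $c\beta p_1$. So the bracket has an additional contribution of at least $c\beta p_1^2\,\widetilde\E[x_{12}^2+(x_{11}-x_{22})^2]$. Keep only the diagonal blocks of $\widetilde H$ and write $\pi_{ia}=|P_a\phi_i|^2$. Then
\[
\widetilde\E[x_{12}^2+(x_{11}-x_{22})^2]\ge\frac{s_0}n\sum_a\big(2\pi_{1a}^2+2\pi_{2a}^2+\pi_{1a}\pi_{2a}-3\ip{\phi_1,P_a\phi_2}^2\big)\ge\frac{s_0}n\sum_a\pi_{1a}^2\ge\frac{s_0}N .
\]
The additional contribution is therefore at least $cN^\delta/\ell$. So \eqref{eq:soft} yields $(cN^\delta/\ell)\,\PP(\gamma\le2/\beta)\le C/\ell$.
\end{proof}

Let $R$ be the inverse of $\lambda-A$ on $u^\perp$, extended by zero. Let $\chi$ be the continuous piecewise linear function of $\gamma$ that is $0$ for $\gamma\le1/\beta$ and $1$ for $\gamma\ge2/\beta$. W.h.p.\ on $\{\chi>0\}$, comparing eigenvalues gives
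\[
uu^\top\le CM\ell^{-2}G_A,\qquad R\le N^{C\delta}G_A,\qquad \pm(R-G_A)\le N^{C\delta}\ell^{-2}G_A^2 .
\]
Since $\ip{G_A^2}_a\le M\|G_A\|_*^2/n\le N/\ell^2$, it follows that
\begin{equation}\label{eq:R}
\|q\|_\infty\lesssim1,\qquad\|R\|_*\lesssim n\rho,\qquad\max_a|\ip R_a-m|\lesssim\rho .
\end{equation}
Where $0<\chi<1$ we have $\partial_X\chi=\beta\Tr X(\phi_1\phi_1^\top-\phi_2\phi_2^\top)$, and w.h.p.\ both projections are at most $C\ell^{-2}G_A$. So $\chi$ satisfies the hypothesis of Lemma \ref{lem:ibp} with $\psi=N^{C\delta}\rho$.

\begin{lemma}[\textbf{A priori bound on the potential}]\label{lem:pot}
W.h.p.\ on $\{\chi=1\}$,
\[
\|y-m^{-2}\|_\infty+|y_*-m^{-2}|+|\mu_*-m|\lesssim\rho,\qquad|y_*^{-1}-\mu_*^2|\lesssim\nu\rho .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:ibp} to $U=uu^\top$, for which $\partial_XU=RXU+UXR$. With $\alpha_a=\ip{\xi,u_a}$ and \eqref{eq:R}, we get
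\[
\lambda q_a-\sigma\alpha_a-mq_a-m(Sq)_a\lesssim\rho .
\]
The identity $u=\sigma G(z)\xi+(z-\lambda)G(z)u$ gives
\[
\sigma\alpha_a=\sigma^2\ip{\xi,P_aG(z)\xi}+\sigma(z-\lambda)\ip{G(z)P_a\xi,u}.
\]
By Lemma \ref{lem:local}(c) and $\sigma^2\le C(1-m)$, we obtain $\sigma\alpha_a-\sigma^2m\lesssim\rho$. Also $\lambda-m=1/m+O(\ell^{-2})$. Therefore $\|m^{-2}q-Sq-\sigma^2\|_\infty\lesssim\rho$.

Averaging over $a$ shows that $D:=y_*-m^{-2}\lesssim\rho$. Hence $\|(y_*-S)(q-\one)\|_\infty\lesssim\rho$, and \eqref{eq:S1} gives $\|q-\one\|_\infty\lesssim\cT\rho$. We may thus divide by $q$, which proves the bound on $y$.

The bound on $D$ implies $1-m\lesssim\nu$. By Lemma \ref{lem:loc}(a), the following hold up to errors $\lesssim\nu\rho$:
\[
2\mu_*=m+m^{-1}-\sigma^2m=m(2-D),\qquad\mu_*^2=m^2(1-D),\qquad y_*^{-1}=m^2(1-m^2D).
\]
The last two expressions differ by $m^2(1-m^2)D\lesssim\nu\rho$.
\end{proof}

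\begin{lemma}[\textbf{The resolvent of the minor}]\label{lem:minor}
With probability at least $1-CN^{-\delta}$, we have $\|G'\|_*\lesssim n\rho$ and $\max_a|\ip{G'}_a-m|\lesssim\rho$.
\end{lemma}

\begin{proof}
Since $\mathcal Y\subset u^\perp$ and $H\le A$, we have $G'\le R$. So \eqref{eq:R} and Lemma \ref{lem:gap} give the upper bounds. For the lower bound it suffices to consider $G_+=(z_+-H')^{-1}\le G'$. Put $g=\ip{G_+}$, and recall that $G_+\le G(z_+)$.

Condition on $(\lambda,\sigma,u)$ and on all the vectors $Hu_a$. By Lemma \ref{lem:KR}, the standardized entries $\mathsf g$ of $H'$ have density proportional to $\exp(-\mathsf U)$ on $\{K>0\}$, where $\mathsf U=|\mathsf g|^2/2-\log\det K$. As $H'$ varies, $e$ is fixed and $(\lambda,u)$ remains an eigenpair of $A$. The gap $\gamma$ vanishes on the boundary of $\{K>0\}$, so $\chi$ vanishes near it. For $x\perp u$ we have $\ip{e,K^{-1}x}=0$ and hence $(\lambda-A)K^{-1}x=x$. So the forms $K^{-1}$ and $R$ agree on $u^\perp$.

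Fix $a$ and define the vector field $\mathsf V$ as the coefficients of $\mathsf g$ in $\Tr(P_aH'\chi G_+)=\ip{\mathsf g,\mathsf V}$. Let $\dot H$ be the symmetric matrix whose standardized entries are $\mathsf V$. All derivatives below are taken in the entries of block row $a$. Integrating by parts twice gives
\[
\E\big(\ip{\nabla\mathsf U,\mathsf V}-\operatorname{div}\mathsf V\big)^2\le\E\big[\|\nabla\mathsf V\|_\HS^2+|\mathsf V|^2+\Tr(R\dot HR\dot H)\big].
\]
All these quantities are bounded by a power of $N$. W.h.p., \eqref{eq:field} with $\psi=N^{C\delta}\rho$ and $b=n\psi$ gives $|\mathsf V|+\|\nabla\mathsf V\|_\HS\lesssim n\rho^2$. Also $\sum_{b,c}\|\dot H_{bc}\|_\HS\le C\|G_+\|_*/n\lesssim\rho$. By \eqref{eq:R}, both $\Tr R\dot H$ and $(\Tr R\dot HR\dot H)^{1/2}$ are $\lesssim n\rho^2$.

On $\{\chi=1\}$, by \eqref{eq:wick},
\[
\ip{\nabla\mathsf U,\mathsf V}=nz_+g_a-(n-1)+\Tr R\dot H,\qquad\operatorname{div}\mathsf V=ng_a(Sg)_a+O(\|G_+\|_*^2/n).
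\]
So $r=z_+g-1-g\,Sg$ satisfies $\E[|r_a|1_{\{\chi=1\}}]\lesssim\rho^2$. By Markov's inequality, $\overline{|r|}\lesssim\rho^2$ with probability at least $1-CN^{-\delta}$.

With $m_+=m(z_+)$, the definition of $r$ reads
\begin{equation}\label{eq:stab}
m_+-g=m_+\,g\,S(m_+-g)-m_+r .
\end{equation}
W.h.p.\ $0\le m_+g\le m_+(m_++\Lambda)\le1-c/\ell$. So \eqref{eq:S2} gives $\|m_+-g\|_\infty\le C\ell\,\overline{|r|}\lesssim\rho$.
\end{proof}

Call $(\lambda,\sigma,H')$ \emph{regular} if $H'<\lambda$ and the following hold, with the constants supplied by the lemmas above:
\begin{align}
&|y_*^{-1}-w|+|\mu_*-\sqrt w|\lesssim\rho,\qquad|y_*^{-1}-\mu_*^2|+\sigma^2|\theta^{-1}-\mu_*|\lesssim\nu\rho,\label{R1}\\
&\max_a|\ip{G'}_a-\mu_*|\lesssim\rho,\qquad\|G'\|_*\lesssim n\rho,\label{R2}\\
&0\le z_+-\lambda\lesssim\rho^2,\qquad\theta^{-1}-y_*^{-1}N^{-1}\Tr(z_+-H')^{-1}\ge c\nu/\theta .\label{R3}
\end{align}
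Let $\mathcal B=\{\eta\in\one^\perp:\|\eta\|_\infty\le N^{C_1\delta}\rho\}$, with $C_1$ a sufficiently large absolute constant. We have proved
\begin{equation}\label{eq:good}
\PP\big((\lambda,\sigma,H')\text{ is regular and }\eta\in\mathcal B\big)\ge1-CN^{-\delta}.
\end{equation}

\section{The Determinant}\label{sec:det}

Fix a regular triple and an arbitrary $\eta\in\mathcal B$. Let $q$ and $y$ correspond to $\eta$ by Lemma \ref{lem:coord}, and put $\zeta=y-y_*=\eta+\bar\zeta$. From \eqref{eq:y},
\begin{equation}\label{eq:zeta}
\ip{\zeta,q}=0,\qquad(y_*-S)(q-\one)=-\zeta q .
\end{equation}
The first identity gives $|\bar\zeta|\le\|\eta\|_\infty$. With \eqref{eq:S1}, we get
\begin{equation}\label{eq:box}
\|\zeta\|_\infty\lesssim\rho,\qquad\|q-\one\|_\infty\lesssim\cT\rho,\qquad J_\perp\ge\tfrac12(y_*-S)_\perp\ge\nu/2 .
\end{equation}

Write $\Sigma=\Sigma_*+\diag\zeta$, where $\Sigma_*=y_*+S-\sigma^2\Pi$ satisfies $\Sigma_*\one=2\cdot\one$. By Assumption \ref{A1}, $y_*+S$ is diagonally dominant with margin $2s_0$. Its inverse differs from $\Sigma_*^{-1}$ by a bounded multiple of $\Pi$. Hence $\Sigma_*^{-1}$ and $\Sigma^{-1}$ are bounded on $\ell^2$ and on $\ell^\infty$. Put
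\begin{equation}\label{eq:mu}
\mu=2\mu_*\Sigma^{-1}\one=\mu_*(\one-\Sigma^{-1}\zeta),\qquad\text{so that}\quad\|\mu-\mu_*\|_\infty\lesssim\rho .
\end{equation}
The leading part of $\cL$ will be
\[
\cM=J\diag\Big(\frac\mu{yq}\Big)J .
\]

\begin{lemma}[\textbf{Factorization of the determinant}]\label{lem:det}
There is $Z_*>0$, depending on the regular triple but not on $\eta$, such that uniformly for $\eta\in\mathcal B$,
\[
Z=\big(1+O(N^{-\epsilon/3})\big)\,Z_*\det\cM_\perp .
\]
\end{lemma}

\begin{proof}
All probabilities in this proof refer to $\PP_0$, with $H'$ fixed.

\smallskip\noindent\textbf{Step 1: The mean of $\cL$.}
Under $\PP_0$ we have $\sum_bh_{ab}=\lambda q_a-\sigma\alpha_a$, so
\begin{equation}\label{eq:fKf}
\ip{fu,Kfu}=\sigma\sum_a\alpha_af_a^2+\frac12\sum_{a,b}h_{ab}(f_a-f_b)^2 .
\end{equation}
Gaussian regression, with the covariances found in Lemma \ref{lem:dens}, gives
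\[
\E_0h_{ab}=s_{ab}(\mu_aq_b+\mu_bq_a),\qquad\sigma\E_0\alpha_a=\sigma^2\mu_a+\tau q_a,\qquad\tau:=\sigma^2(\theta^{-1}-\bar\mu)\lesssim\nu\rho .
\]
The vector $b(f)$ is centered Gaussian with independent coordinates. Their variance in block $a$ is $\Gamma_a(f)/n$, where
\[
\Gamma_a(f)=\min_{t\in\R}\Big[\sigma^2t^2+\sum_bs_{ab}q_b(f_b-t)^2\Big].
\]
This is a nonnegative quadratic form in $f$. Completing the square shows that the bracket at $t=f_a$ equals $\Gamma_a(f)+(JF)_a^2/(y_aq_a)$. In particular $\sum_a\Gamma_a(f)\le C\cJ(F)$, by \eqref{eq:ground}. We obtain the exact formula
\begin{equation}\label{eq:mean}
\E_0\cL(F,F)=\cM(F,F)+\tau\sum_aq_af_a^2+\sum_a\big(\mu_a-\ip{G'}_a\big)\Gamma_a(f).
\end{equation}

\smallskip\noindent\textbf{Step 2: The error.}
We claim that for $F'\in\one^\perp$, and for $F\in\one^\perp$ or $F=q$,
\begin{equation}\label{eq:err}
\|(\cL-\cM)(F,F')\|_{L^2}\lesssim\rho\sqrt{\cJ(F)\cJ(F')} .
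\end{equation}
The last term of \eqref{eq:mean}, polarized, obeys this bound by \eqref{R2}, \eqref{eq:mu} and Cauchy--Schwarz. The term with $\tau$ obeys it by \eqref{eq:box} if $F\in\one^\perp$, and it equals $\tau\ip{\one,F'}=0$ if $F=q$. By Wick's formula,
\[
\operatorname{Var}\ip{b(f),G'b(f')}\le\frac2{n^2}\sum_{a,b}\|G'_{ab}\|_\HS^2\,\Gamma_a(f)\Gamma_b(f')\lesssim\rho^2\cJ(F)\cJ(F').
\]
Gaussian conditioning does not increase variances. So the polarization of \eqref{eq:fKf} has variance at most $Cn^{-1}\cJ(F)\|F'\|_\infty^2$. Finally $\|F'\|_\infty^2\le(\cT/M)\ip{F',(1-S)F'}\le2(\cT/M)\cJ(F')$, and $\cT/N\le\rho^2$. This proves \eqref{eq:err}.

\smallskip\noindent\textbf{Step 3: The modes orthogonal to $\one$.}
Let $(F_i)$ be a basis of $\one^\perp$ that is orthonormal for $\cM$, and let $X_{ij}=(\cL-\cM)(F_i,F_j)$. Since $\cM_\perp\ge cJ_\perp^2$,
\[
\sum_i\cJ(F_i)=\Tr\cM_\perp^{-1}J_\perp\le C\Tr J_\perp^{-1}\le C\cT .
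\]
By \eqref{eq:err}, both $\Tr X$ and $\|X\|_\HS$ have $L^2$ norm $\lesssim\cT\rho$. Note that $\det\cL_\perp=\det\cM_\perp\det(1+X)$.

\smallskip\noindent\textbf{Step 4: The remaining mode.}
Together with an orthonormal basis of $\one^\perp$, the vector $q/\sqrt M$ forms a basis of volume one. So, when $\cL_\perp>0$,
\[
\det\cL=\sigma^2\,\cW\det\cL_\perp,\qquad \cW=\frac{\cL(q,q)-\ip{l,(1+X)^{-1}l}}{M\sigma^2},\qquad l_i=\cL(q,F_i),
\]
and $\cL>0$ if and only if $\cW>0$.

For $F'\in\one^\perp$ we have $JF'\perp q$, and therefore
\[
\cM(q,F')=\sigma^2\Big\langle\frac\mu{yq}-\frac{\mu_*}{y_*}q,\,JF'\Big\rangle\lesssim\sigma^2\sqrt M\,\cT\rho\,\sqrt{\cM(F',F')}.
\]
Since $\cJ(q)=M\sigma^2$, this and \eqref{eq:err} give
\[
\frac{\E_0|l|^2}{M\sigma^2}\lesssim\sigma^2(\cT\rho)^2+\cT\rho^2\lesssim\nu\,\cT\rho .
\]

Next, $\Gamma_a(\one)=\sigma^2k_a$, where $k=Sq/(Sq+\sigma^2)$ satisfies $\|k-y_*^{-1}\|_\infty\lesssim\sigma^2\cT\rho$. So $b(\one)=\sigma\sum_a\sqrt{k_a}\,\mathsf z_a$, with $\mathsf z\sim\mathcal N(0,n^{-1}I)$ on $\mathcal Y$. As $\bar\alpha=\sigma/\theta$,
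\begin{equation}\label{eq:Lqq}
\frac{\cL(q,q)}{M\sigma^2}=\frac1\theta-\frac1M\sum_{a,b}\sqrt{k_ak_b}\,\ip{\mathsf z_a,G'\mathsf z_b}\le\frac1\theta .
\end{equation}
By \eqref{R2}, $\|\ip{\mathsf z_a,G'\mathsf z_b}\|_{L^2}\lesssim\delta_{ab}+\rho$. Hence the quantity in \eqref{eq:Lqq} is at $L^2$ distance $\lesssim\nu\cT\rho$ from
\[
\cW_*=\frac1\theta-\frac{\ip{\mathsf z,G'\mathsf z}}{My_*},
\]
whose law does not depend on $\eta$.

The quantities just estimated are polynomials of degree at most four in Gaussian variables. Put $s=N^{-\epsilon/2}\nu$. By Fact \ref{fact}(ii), outside an event of probability $\exp(-2N^{\epsilon/10})$,
\[
|\Tr X|+\|X\|_\HS\le N^{-\epsilon/2},\qquad|\cW-\cW_*|\le s .
\]
On the exceptional event we use $\det\cL\,1_{\{\cL>0\}}\le\sigma^2\theta^{-1}\exp(\Tr X)\det\cM_\perp$. Fact \ref{fact}(ii) gives $\E_0\exp(2\Tr X)\le2$, since $\Tr X$ has degree two. Let $\varphi(t)=\E_0(\cW_*+t)_+$ and $\varepsilon_N=C\theta^{-1}\exp(-N^{\epsilon/10})$. By Cauchy--Schwarz,
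\begin{equation}\label{eq:sand}
(1-CN^{-\epsilon/2})\varphi(-s)-\varepsilon_N\le\frac Z{\sigma^2\det\cM_\perp}\le(1+CN^{-\epsilon/2})\varphi(s)+\varepsilon_N .
\end{equation}

\smallskip\noindent\textbf{Step 5: Stability of $\varphi$.}
In the critical window $\cW_*$ does not concentrate and can have either sign, so we need a lower bound on $\varphi$. Let $\mathbb Q$ be the centered Gaussian law under which $\mathsf z$ has covariance $n^{-1}(\lambda-H')(z_+-H')^{-1}$. By \eqref{R3}, $\E_{\mathbb Q}\cW_*\ge c\nu/\theta$. Since $\cW_*\le1/\theta$, the event $\Omega=\{\cW_*\ge c\nu/(2\theta)\}$ has $\mathbb Q(\Omega)\ge c\nu/2$. Diagonalizing $H'$ gives
\[
\E_0\Big(\frac{d\mathbb Q}{d\PP_0}\Big)^2\le\exp\big(\tfrac12(z_+-\lambda)^2\Tr G'^2\big)\le\exp(N^{C\delta}),
\]
because $\Tr G'^2\le M^2\|G'\|_*^2\lesssim\rho^{-4}$. By Cauchy--Schwarz, $\PP_0(\Omega)\ge\exp(-N^{C\delta})$. So, with $s'=c\nu/(4\theta_0)$,
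\[
\theta^{-1}\exp(-N^{C\delta})\le\varphi(-s')\le\varphi(-s)\le\theta^{-1}.
\]

The variable $\cW_*$ is concave in $\mathsf z$, so $\varphi$ is log-concave by Fact \ref{fact}(iii). Consequently
\[
\log\frac{\varphi(s)}{\varphi(-s)}\le\frac{2s}{s'-s}\log\frac{\varphi(-s)}{\varphi(-s')}\lesssim N^{-\epsilon/2}.
\]
Also $\varepsilon_N\le N^{-1}\varphi(-s)$. The lemma follows from \eqref{eq:sand}, with $Z_*=\sigma^2\varphi(0)$.
\end{proof}

\section{Law of the Eigenvector: Proof of Theorems \ref{thm:TV} and \ref{thm:mass}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
First let $\theta$ be as in Lemma \ref{lem:KR}, and condition on a regular triple.

\smallskip\noindent\textbf{Step 1: The prefactors.}
By Lemmas \ref{lem:coord} and \ref{lem:det}, on $\mathcal B$ the quotient of $Z$ by the Jacobian of $q\mapsto\eta$ equals
\[
\big(1+O(N^{-\epsilon/3})\big)\,Z_*\,\det J_\perp\;\frac{\overline{yq^3/\mu}}{\overline{q^2}}\;\prod_a\frac{\mu_a}{y_a}.
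\]
The factors $\prod_aq_a$ have cancelled. The trace norm of $(y_*-S)_\perp^{-1}(\diag\zeta)_\perp$ is $\lesssim\cT\rho$, so $\det J_\perp$ is constant on $\mathcal B$ up to a factor $1+O(N^{-\epsilon/3})$. By \eqref{eq:box}, \eqref{eq:mu} and $M\rho\le CN^{-\epsilon}$, the same holds for the other factors above, for $\prod_ay_a^{1/2}$, and for $\det\Sigma$.

By \eqref{eq:mu}, $4\ip{\one,\Sigma^{-1}\one}=2M-M\bar\zeta+\ip{\zeta,\Sigma^{-1}\zeta}$. So, by \eqref{eq:dens}, the conditional density of $\eta$ on $\mathcal B$ is proportional to $(1+O(N^{-\epsilon/3}))\exp(-n\mathcal U/2)$, where
\[
\mathcal U=\sum_a\log(1+\zeta_a/y_*)-\mu_*^2M\bar\zeta+\mu_*^2\ip{\zeta,\Sigma^{-1}\zeta}.
\]

\smallskip\noindent\textbf{Step 2: The exponent.}
By \eqref{eq:zeta}, $M\bar\zeta=-\ip{\eta,q-\one}$. Hence $|\zeta|\le2|\eta|$ and $|q-\one|\le2|\zeta|/\nu$. It follows that
\[
M|\bar\zeta|\le4|\eta|^2/\nu,\qquad M\bar\zeta^2\lesssim\rho|\eta|^2/\nu .
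\]
Taylor expansion gives
\[
\mathcal U=(y_*^{-1}-\mu_*^2)M\bar\zeta+\tfrac12(\mu_*^2-y_*^{-2})M\bar\zeta^2+\Big\langle\eta,\Big(\frac{\mu_*^2}{y_*+S}-\frac1{2y_*^2}\Big)\eta\Big\rangle+O(\|\zeta\|_\infty|\eta|^2).
\]
By \eqref{R1}, the first coefficient is $\lesssim\nu\rho$ and the second is $\lesssim\nu$. In the third term we may replace $\mu_*^2$ and $y_*^{-1}$ by $w$, at a cost $\lesssim\rho|\eta|^2$. Therefore
\[
\mathcal U-\frac{w^2}2\Big\langle\eta,\frac{1-wS}{1+wS}\,\eta\Big\rangle\lesssim\rho|\eta|^2 .
\]

\smallskip\noindent\textbf{Step 3: Total variation.}
On $\mathcal B$, the conditional law of $\eta$ thus has a density proportional to $(1+O(N^{-\epsilon/3}))\exp(\Upsilon)$ with respect to the law of $\widetilde\eta$, where $|\Upsilon|\le N^{C\delta}\rho n|\eta|^2$. The covariance of $\widetilde\eta$ is at most $C\cG/n$, and $\Tr\cG\le\cT$. So
\[
\E\exp\big(N^{C\delta}\rho n|\widetilde\eta|^2\big)-1\lesssim\cT\rho .
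\]
Each coordinate of $\widetilde\eta$ has variance at most $C\cT/N\le CN^{-\epsilon}\rho^2$, so $\widetilde\eta\in\mathcal B$ w.h.p. Hence, given a regular triple and the event $\eta\in\mathcal B$, the law of $\eta$ is within $CN^{-\epsilon/3}$ of that of $\widetilde\eta$ in total variation. With \eqref{eq:good} this proves the theorem for almost every $\theta\in(0,\theta_0]$, with the uniform bound $CN^{-\delta}$.

Fix $N$ and $S$. The triple $(\lambda,\ip{e,v},\eta)$ is almost surely continuous at each given $\theta\ge0$, and the law of $\widetilde\eta$ is continuous in $\theta$. Total variation distance is lower semicontinuous under weak convergence. So the bound holds for every $\theta\in[0,\theta_0]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
By Theorem \ref{thm:TV} we can realize a copy of $\widetilde\eta$ that is independent of $(\lambda,\ip{e,v})$ and equals $\eta$ with probability at least $1-N^{-c}$. Set $\Phi=-(w^{-1}-S)^{-1}\widetilde\eta$, which has covariance \eqref{eq:cov}. Projecting \eqref{eq:y} on $\one^\perp$ gives
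\[
(w^{-1}-S)(q-\one)=-\eta+(1-\Pi)\big[(w^{-1}-y)(q-\one)\big].
\]
By Lemmas \ref{lem:loc}--\ref{lem:pot}, $\|y-w^{-1}\|_\infty\lesssim\rho$ with probability at least $1-CN^{-\delta}$. This extends to every $\theta\in[0,\theta_0]$ by continuity. If also $\eta=\widetilde\eta$, then \eqref{eq:S1} gives
\[
\|r\|_p+\cT\|(1-wS)r\|_p\lesssim\cT\rho\,\big(\|\Phi\|_p+\|r\|_p\big).
\]
The last term can be absorbed on the left, which proves \eqref{eq:rem}.
\end{proof}

\section{Eigenvector Process: Proof of Theorems \ref{thm:step} and \ref{thm:band}}\label{sec:process}

\begin{proof}[Proof of Theorem \ref{thm:step}]
For $x\in I_a$,
\[
Nv(x)^2-1=(q_a-1)+q_a\big(n\,\omega_a(x)^2-1\big).
\]
Write $g_0=g_1+g_2$, where $g_1$ is constant on each of the $M$ intervals and $g_2$ has mean zero on each. By Theorem \ref{thm:mass}, $\sqrt N$ times the first term converges in law in a fixed finite-dimensional space. Its limiting variance on $g$ is $2\ip{g_1,(1+w\mathcal S)(1-w\mathcal S)^{-3}g_1}$.

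In the second term $q_a\to1$ in probability, and the $\omega_a$ are independent of $q$. Write each $\omega_a$ as a normalized Gaussian vector. The central limit theorem then gives an independent Gaussian limit with variance $2\|g_2\|^2$. Since $\mathcal Sg_2=0$, the two variances add up to the stated one.

The process $\sqrt N(n\,\omega_a(x)^2-1)$ has variance at most $C\|g\|_{L^2}^2$ on every $g$. So it is bounded in mean square in $H^{-s'}$ for every $s'>1/2$. Tightness in $H^{-s}$ follows by compact embedding.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
The eigenvalues $s_k$ of $S$ satisfy $1-s_k\asymp\varkappa|k|^2$, and $(1-s_k)/\varkappa\to4\pi^2|k|^2$ for fixed $k$. By translation invariance $\cT=\sum_{k\ne0}(1-s_k)^{-1}$. This is of order $(L/W)^2$ for $d=1$, of order $(L/W)^2\log(L/W)$ for $d=2$, and of order $(L/W)^d$ for $d\ge3$. So Assumption \ref{A2} holds with some positive exponent, and $\cT\ge c/\varkappa$.

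Identify $\Phi$ and $r$ with their trigonometric interpolants, so that $X_N=\Phi+r$. The Fourier coefficients of $\Phi$ are Gaussian and independent up to conjugate symmetry, with
\[
\E|\widehat\Phi_k|^2=\frac2N\,\frac{1+ws_k}{(1-ws_k)^3},\qquad k\ne0 .
\]

(a) After multiplication by $N\varkappa^3/4$, these variances are at most $C|k|^{-6}$ and converge to $(\mathfrak m+4\pi^2|k|^2)^{-3}$. Since $\sum_k|k|^{2s-6}<\infty$, the rescaled $\Phi$ converges in $H^s$ to the stated limit. Also $\cT(1-ws_k)\ge c|k|^2$. So \eqref{eq:rem} with $p=2$ gives $\|r\|_{H^2}\le CN^{-c}\|\Phi\|_{L^2}$, and $r$ is negligible.

(b) The rescaled variances are at most $1$ and converge to $1$. So the rescaled $\Phi$ converges to $\Xi$ in $H^{-s}$ for $s>d/2$. By \eqref{eq:rem}, with probability tending to one, $\|r\|_{L^2}\le N^{-c}\|\Phi\|_{L^2}/(\cT(1-w))$. Moreover $\E\|\Phi\|_{L^2}^2\le C\cT/(N(1-w)^2)$. Thus the rescaled remainder is of order $N^{-c}(\cT(1-w))^{-1/2}$ in probability, which tends to zero.
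\end{proof}

\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:ibp}]
Let $\mathsf g$ be the vector of standardized independent entries in block row $a$, and condition on all other variables. Write $\Tr(P_aHV)=\ip{\mathsf g,\mathsf V}$, with $\mathsf V$ linear in $V$. Let $\widehat H$ be a further independent copy of $H$, with all blocks outside row $a$ and column $a$ set to zero. Then
\[
\operatorname{div}\mathsf V=\widetilde\E\Tr(P_a\widetilde H\partial_{\widetilde H}V),\qquad|\mathsf V|^2=\widetilde\E(\Tr P_a\widetilde HV)^2,\qquad\|\nabla\mathsf V\|_\HS^2=\widetilde\E(\Tr P_a\widetilde H\partial_{\widehat H}V)^2 .
\]
Because $\sum_bs_{ab}=1$, all matrices $Y,Y'$ satisfy
\[
\widetilde\E(\Tr P_a\widetilde HY)^2+\widetilde\E(\Tr\widehat HY)^2\le\frac Cn\|Y\|_*^2,\qquad\widetilde\E(\Tr P_a\widetilde HY\widehat HY')^2\le\frac C{n^2}\|Y\|_*^2\|Y'\|_*^2 .
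\]
So, wherever the assumed bounds hold,
\begin{equation}\label{eq:field}
|\mathsf V|+\|\nabla\mathsf V\|_\HS\le C\psi b .
\end{equation}
By Fact \ref{fact}(i) with large $p$ and Markov's inequality, $|\ip{\mathsf g,\mathsf V}-\operatorname{div}\mathsf V|\le N^{\delta/2}\psi b$ w.h.p. Almost everywhere on $\{\chi=1\}$ the derivative of $\chi$ vanishes. There \eqref{eq:wick} gives $\operatorname{div}\mathsf V=n\sum_i(S\ip{Y_i})_a\ip{Y_i'}_a+O(\psi b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We combine the usual self-consistent equation with a real-energy version of the $T$-equation of \cite{EKYY}. Put
\[
g=\ip G,\qquad T_{ab}=n^{-1}\|G_{ab}\|_\HS^2,\qquad\psi=C_0(\ell/N)^{1/2}=C_0N^{-3\delta/2}/\ell,
\]
with $C_0$ a large constant. Then $n\psi^2=C_0^2\ell/M\ge1$.

\smallskip\noindent\textbf{Step 1: Two equations.}
Let $\chi$ be the continuous piecewise linear function of $\|G\|_*$ that is $1$ below $n\psi$ and $0$ above $2n\psi$. We have $\partial_XG=GXG$. The derivative of $\|G_{bc}\|_\HS$ is $\Tr(XGP_cGP_bG)/\|G_{bc}\|_\HS$, and $\|GP_cGP_bG\|_*\le\|G\|_*^2\|G_{bc}\|_\HS$. So Lemma \ref{lem:ibp} applies to $U=G$ with bound $n\psi$, and to $U=GP_bG$ with bound $n^2\psi^2$.

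Take a grid of mesh at most $N^{-10}$ in $[2+\ell^{-2},N]$, containing the endpoints. W.h.p., at every grid point where $\|G\|_*\le n\psi$,
\begin{align}
zg_a-1-g_a(Sg)_a&=O(N^{\delta/2}\psi^2),\label{eq:one}\\
(z-(Sg)_a)T_{ab}-g_a(ST)_{ab}-\delta_{ab}g_a&=O(N^{\delta/2}n\psi^3).\label{eq:two}
\end{align}

\smallskip\noindent\textbf{Step 2: Continuity.}
Suppose that $\|G\|_*\le n\psi$ and $\|g-m\|_\infty\le\Lambda$ at a grid point. Then $\|mg\|_\infty\le1-c/\ell$. Writing \eqref{eq:one} in the form \eqref{eq:stab} gives
\[
\|g-m\|_\infty\le C\ell N^{\delta/2}\psi^2\le\Lambda/2 .
\]
Multiplying \eqref{eq:two} by $m$ gives $((1-m^2S)T)_{ab}=mg_a\delta_{ab}+O(N^{-\delta}/M)$. Hence
\begin{equation}\label{eq:T}
T_{ab}=mg_b\big((1-m^2S)^{-1}\big)_{ab}+O\Big(\frac{N^{-\delta}}{M(1-m^2)}\Big).
\end{equation}
By \eqref{eq:S2}, $T_{ab}\le C\ell/M$ for large $N$, with $C$ independent of $C_0$. So $\|G\|_*\le n\psi/2$ if $C_0$ is large.

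Both hypotheses hold w.h.p.\ at $z=N$, since $\|H\|\le N/2$ w.h.p. They imply $\|G\|\le M\|G\|_*\le N$. So the improved bounds at one grid point give the hypotheses up to the next one, and no eigenvalue is crossed. This proves $\lambda_1(H)<2+\ell^{-2}$, and it proves (a) and \eqref{eq:T} on all of $[2+\ell^{-2},N]$.

\smallskip\noindent\textbf{Step 3: The lower bound on $\lambda_1(H)$.}
Let $z_j=2+j^2\ell^{-2}$ for $j=1,2,3$. By (a), $\bar g(z_j)=1-(j+o(1))/\ell$. The resolvent identity gives
\[
\frac53+o(1)=\frac{\Tr G(z_1)G(z_2)}{\Tr G(z_2)G(z_3)}\le1+\frac{8\ell^{-2}}{z_1-\lambda_1(H)} .
\]
Hence $\lambda_1(H)\ge2-12\ell^{-2}$.

\smallskip\noindent\textbf{Step 4: Quadratic forms in $e$.}
Let $z\in[2+2\ell^{-2},\theta_0+5]$. Summing \eqref{eq:T} over $b$ gives $\ip{G^2}_a\asymp(1-m)^{-1}$. Also $\|G\|\le2/(z-2)$. Thus
\[
\|G\|_\HS/N\le CN^{-3\delta/2}/\ell,\qquad\|G^2\|_\HS/\Tr G^2\le\|G\|/\|G\|_\HS\le CN^{-3\delta/2}.
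\]
Given $H$, each quantity in (b) and (c) is a Gaussian quadratic form. By Fact \ref{fact}(ii), it is w.h.p.\ within $N^{\delta/2}$ standard deviations of its mean. The last display then gives (b).

The two nonnegative forms in (c) have mean $\ip{G^2}_a$, and standard deviation at most $\sqrt2$ times this mean. The form $\ip{\xi,P_aG\xi}$ has mean $g_a$ and variance at most $2\ip{G^2}_a/n$. This gives (c). A union bound over the grid and continuity in $z$ complete the proof.
\end{proof}

\end{document}
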